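# A CALCULUS OF EPI-DERIVATIVES BEYOND METRIC SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain and addition rules for second-order epi-derivatives, and for proto-derivatives of subgradient mappings, are extended to points where metric subregularity fails and Lagrange multipliers need not exist. The constant in the error bound for the constraints may blow up like $|x-\bar x|^{-r}$. The outer function is assumed to be, up to a qualified smooth substitution, convex, definable and Lipschitz relative to its domain; every fully amenable function is of this kind. Under these assumptions the second-order difference quotients epi-converge for data of class $\mathcal C^{r+2}$, and the subgradient mapping is proto-differentiable for data of class $\mathcal C^{2r+2}$. The derivatives are given by exact limit formulas in the Taylor polynomials of these degrees, and both degrees are sharp for every $r$. For convex piecewise linear-quadratic outer functions, a nondegeneracy condition on the leading Taylor terms gives the epi-derivative in closed form.

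**Keywords.** Epi-derivatives, proto-derivatives, chain rule, degenerate constraints, metric pseudo-subregularity, definable functions, composite optimization.

## 1. Introduction

The constraints and nonsmooth terms of a minimization problem can often be gathered into one function $f=g\circ F$, with $F:\mathbb R^n\to\mathbb R^m$ smooth and $g:\mathbb R^m\to(-\infty,\infty]$ lower semicontinuous (lsc). Let $f(\bar x)$ be finite, put $\bar u=F(\bar x)$, and fix a vector $v$. Second-order information about the problem is carried by the quotients

$$\Delta^2_tf(\xi)=\frac{f(\bar x+t\xi)-f(\bar x)-t\langle v,\xi\rangle}{\frac12t^2},\qquad \Delta_t\partial f(\xi)=\frac{\partial f(\bar x+t\xi)-v}{t}.$$

When the epigraphs of the first converge as $t\searrow0$, the limit function is denoted by $f''_{\bar x,v}$. If it is proper, and the first-order quotients epi-converge to a proper function $f'_{\bar x}$, then $f$ is *twice epi-differentiable* at $\bar x$ relative to $v$ [1],[2]. When the graphs of the second converge, $\partial f$ is *proto-differentiable*, and the limit mapping is $(\partial f)'_{\bar x,v}$. The first derivative characterizes quadratic growth [3, 13.24], and the second describes how stationary points respond to linear perturbations. Neither use presupposes a constraint qualification. Qualifications enter when one tries to show that the derivatives exist and to calculate them.

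Poliquin and Rockafellar [1, Theorem 3.5] did this for $F$ of class $\mathcal C^2$ and $g$ fully amenable, assuming that

$$y\in N(\bar u\,|\operatorname{dom}g),\quad \nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{1.1}$$

They obtained the formula

$$f''_{\bar x,v}(\xi)=\max_{\substack{y\in\partial g(\bar u)\\ \nabla F(\bar x)^*y=v}}\Big\{g''_{\bar u,y}(\nabla F(\bar x)\xi)+\big\langle\xi,\nabla^2\langle y,F\rangle(\bar x)\xi\big\rangle\Big\},\tag{1.2}$$

a companion formula for $(\partial f)'_{\bar x,v}$, and an addition rule. Other convex outer functions were treated by Cominetti [4] and Ioffe [5]. Mohammadi, Mordukhovich and Sarabi [6],[7] and Mohammadi and Sarabi [8] weakened (1.1) to *metric subregularity*,

$$d(x,\operatorname{dom}f)\le\kappa\,d(F(x),\operatorname{dom}g)\quad\text{for }x\text{ near }\bar x.\tag{1.3}$$

In [8], the work closest to ours, $g$ is convex, Lipschitz relative to its domain, parabolically regular and parabolically epi-differentiable. Liu and Pan [9] admit certain nonconvex outer functions. Benko and Mehlitz [10] obtain lower estimates without any qualification. Ouyang and Milzarek [11] prove twice epi-differentiability when $f$ itself is definable and prox-regular.

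Condition (1.3) already fails for a single inequality at a nondegenerate saddle point of the constraint function. Our aim is a calculus that reaches such points, and more degenerate ones. We let $\kappa$ grow like $|x-\bar x|^{-r}$, which is the metric pseudo-subregularity of Gfrerer [12]. Necessary optimality conditions at degenerate points are known from [12] and from Arutyunov, Avakov and Izmailov [13]. Our concern is the existence and exact value of the two derivatives. The function $f$ may now fail to be amenable, Clarke regular, prox-regular or definable, and the multiplier set in (1.2) may be empty.

For the "tame" outer functions of Section 2, Theorem 3.1 gives the epi-derivative for data of class $\mathcal C^{r+2}$ and the proto-derivative for data of class $\mathcal C^{2r+2}$. Both thresholds are sharp, so the two conclusions of [1] separate as soon as $r>0$. The gain over [6]–[8] lies in the qualification; we do not claim that our outer functions include all of theirs. In general our formulas involve limits. Under further assumptions, Theorem 3.6 gives a closed formula, which is (1.2) with one more multiplier and one more term.

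## 2. Tame Functions and Qualifications of Finite Order

We write $\hat\partial$ and $\partial$ for the regular and limiting subdifferentials, and $N(x|C)$ and $T(x|C)$ for the limiting normal cone and the tangent cone [3]. For amenable functions and sets these agree with the objects in [1]. A vector $v$ is a *proximal subgradient* at $\bar x$ if $f(x)\ge f(\bar x)+\langle v,x-\bar x\rangle-c|x-\bar x|^2$ near $\bar x$ for some $c$. The closed unit ball is $\mathbb B$.

"Definable" refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. Three facts will be used [14]. Sets described by first-order formulas in definable data are definable. A definable function on $(0,\delta)$ is monotone and $\mathcal C^1$ near $0$. A definable family of nonempty sets has a definable selection.

**Definition 2.1.** *A function $g$ is tame of class $\mathcal C^k$ at $\bar u\in\operatorname{dom}g$, where $k\ge2$, if $g=h\circ G$ near $\bar u$ with the following properties. The mapping $G$ is $\mathcal C^k$. The function $h$ is proper, lsc, convex, definable, and Lipschitz relative to $\operatorname{dom}h$ near $G(\bar u)$. The pair $(h,G)$ satisfies (1.1) at $\bar u$.*

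**Example 2.2.** *Every fully amenable function is tame of class $\mathcal C^2$, and of class $\mathcal C^k$ if its inner mapping is $\mathcal C^k$. Finite definable convex functions, and indicators of closed definable convex sets, are tame of every class.*

Indeed, full amenability is the case where $h$ is piecewise linear-quadratic. For the second assertion take $G$ to be the identity. This covers the semidefinite, copositive and exponential cones.

**Definition 2.3.** *Let $r\ge0$ be an integer. The composition $f=g\circ F$ is qualified of order $r$ at $\bar x$ if, for some $\kappa$,*

$$|x-\bar x|^r\,d(x,\operatorname{dom}f)\le\kappa\,d(F(x),\operatorname{dom}g)\quad\text{for all }x\text{ near }\bar x.\tag{2.1}$$

Order $0$ is (1.3). The next criterion is a version for inclusions of Kuo's condition for sufficiency of jets [15]; related criteria appear in [12].

**Proposition 2.4.** *Let $F$ be $\mathcal C^1$ and let $D=\operatorname{dom}g$ be closed near $\bar u$. Then (2.1) holds if there is $c>0$ such that*

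$$|F(x)-u|+|x-\bar x|\,|\nabla F(x)^*y|\ge c\,|x-\bar x|^{r+1}\tag{2.2}$$

*for all $x$ near $\bar x$, all $u\in D$ near $\bar u$ and all unit vectors $y\in N(u|D)$. In particular, (1.1) implies (2.1) with $r=0$.*

**Proof.** Put $s=|x-\bar x|$ and $c_1=c/2^{r+4}$, and suppose $\delta=d(F(x),D)>0$. If $\delta\ge c_1s^{r+1}$, then $s^rd(x,\operatorname{dom}f)\le s^{r+1}\le\delta/c_1$.

Otherwise let $\lambda=2c_1s^r$, and let $(x^*,u^*)$ minimize $|F(x')-u|+\lambda|x'-x|$ subject to $|x'-x|\le s/2$ and $u\in D$. The minimum is at most $\delta$, so $|x^*-x|\le\delta/\lambda<s/2$. If $F(x^*)\ne u^*$, the unit vector $y$ along $F(x^*)-u^*$ belongs to $N(u^*|D)$ and satisfies $|\nabla F(x^*)^*y|\le\lambda$. The left side of (2.2) at $(x^*,u^*,y)$ is then at most $4c_1s^{r+1}<c(s/2)^{r+1}$, a contradiction. Hence $x^*\in\operatorname{dom}f$, and (2.1) follows.

Under (1.1), closedness of the graph of $N(\cdot|D)$ bounds $|\nabla F(x)^*y|$ away from zero, which gives (2.2) with $r=0$. $\square$

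**Example 2.5.** *Suppose $D$ is closed, convex and semialgebraic, $F$ is analytic, and (1.1) holds at all points of $F^{-1}(D)$ near $\bar x$ other than $\bar x$. Then (2.2) holds for some $r$. It continues to hold for every $\mathcal C^{r+1}$ mapping with the same Taylor polynomial of degree $r+1$.*

Here the left side of (2.2) is a continuous subanalytic function on a compact set of triples $(x,u,y)$, and it vanishes only where $x=\bar x$. The Łojasiewicz inequality [16, Theorem 6.4] bounds it below by a positive multiple of a power of $|x-\bar x|$. The permitted changes of $F$ alter it by $o(|x-\bar x|^{r+1})$. At the saddle point mentioned in the introduction, (2.2) holds with $r=1$.

The qualification will be used through the following lemma. Its second part is the usual exact penalty argument, as in [17], with the constant made explicit.

**Lemma 2.6.** *Let $g$ be lsc and Lipschitz relative to its domain near $\bar u$, let $F$ be $\mathcal C^1$, and assume (2.1). There is $\beta$ such that the following hold for all $x$ near $\bar x$, where $s=|x-\bar x|$, and $x\ne\bar x$ if $r>0$.*

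(a) *For each $u\in\operatorname{dom}g$ near $\bar u$ there is $x'$ with $|x'-x|\le s$ and*
$$|x'-x|+|f(x')-g(u)|\le\beta s^{-r}|F(x)-u|.$$

(b) *Each $w\in\partial f(x)$ equals $\nabla F(x)^*y$ for some $y\in\partial g(F(x))$ with $|y|\le2\beta(1+|w|)s^{-r}$.*

**Proof.** The assumptions make $\operatorname{dom}g$ and $\operatorname{dom}f$ locally closed. For (a), take a point $x'$ of $\operatorname{dom}f$ nearest to $x$. Then $|x'-x|\le s$, and $|x'-x|\le\kappa s^{-r}|F(x)-u|$. Moreover $|f(x')-g(u)|$ is at most a constant times $|x'-x|+|F(x)-u|$.

For (b), first let $w\in\hat\partial f(x)$. There is a $\mathcal C^1$ function $\varphi$ with $\nabla\varphi(x)=w$ such that $f-\varphi$ has a local minimum at $x$ [3, 8.5]. Put $\lambda=2\beta(1+|w|)s^{-r}$. Applying (a) to pairs $(x_1,u)$ close to $(x,F(x))$, we find

$$f(x)-\varphi(x)\le g(u)+\big[\lambda|F(x_1)-u|-\varphi(x_1)\big].$$

The right side thus has a local minimum at $(x,F(x))$. The bracket is locally Lipschitz, and its subgradients at that point are the vectors $(\nabla F(x)^*y-w,-y)$ with $|y|\le\lambda$. The sum rule [3, 10.10] yields the required $y$. The bound on $y$ permits passage to the limit, which covers every $w\in\partial f(x)$. $\square$

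Inequality (2.3) below is Poliquin's "primal lower nice" property [18].

**Lemma 2.7.** *Let $g=h\circ G$ be tame at $\bar u$. Then $g$ is lsc and Lipschitz relative to its domain near $\bar u$, and there is $\tau$ such that*

$$g(u')\ge g(u)+\langle y,u'-u\rangle-\tau(1+|y|)|u'-u|^2\tag{2.3}$$

*for all $u,u'$ near $\bar u$ and $y\in\partial g(u)$. If $g\circ F$ is qualified of order $r$, so is $h\circ(G\circ F)$.*

**Proof.** The first properties are inherited from $h$. Proposition 2.4 gives $d(u,\operatorname{dom}g)\le\kappa_0\,d(G(u),\operatorname{dom}h)$ near $\bar u$, and this proves the last assertion. Lemma 2.6(b), applied to $(h,G)$ with order $0$, gives $y=\nabla G(u)^*z$ with $z\in\partial h(G(u))$ and $|z|\le2\beta(1+|y|)$. Now expand $G$ in the inequality $g(u')\ge g(u)+\langle z,G(u')-G(u)\rangle$. $\square$

Since $F$ is only finitely differentiable, the difference quotients of $f$ need not be definable. It will be enough to approximate them by definable families.

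**Lemma 2.8.** *Let $E_t\subset\mathbb R^N$ for $t>0$, and for each $\varepsilon>0$ let $(E_t^\varepsilon)_{t>0}$ be a definable family. Suppose that for every $R$ there is $c$ such that, for each small $\varepsilon$ and all sufficiently small $t$,*

$$E_t\cap R\mathbb B\subset E^\varepsilon_t,\qquad E^\varepsilon_t\cap R\mathbb B\subset E_t+c\varepsilon\mathbb B.$$

*Then $E_t$ converges as $t\searrow0$.*

**Proof.** Fix $z$, and put $\delta(t)=\min\{d(z,E_t),1\}$ and $\delta^\varepsilon(t)=\min\{d(z,E^\varepsilon_t),1\}$. With $R=|z|+1$ we have $\delta^\varepsilon\le\delta\le\delta^\varepsilon+c\varepsilon$ for small $t$. Each $\delta^\varepsilon$ is definable and bounded, so it has a limit at $0$. Therefore $\delta$ has a limit. In particular, if $z$ is in the outer limit of $E_t$, it is in the inner limit. $\square$

## 3. Calculus Rules

Let $P_k$ denote the Taylor polynomial of $F$ of degree $k$ at $\bar x$. Given sequences $t^\nu\searrow0$ and $\xi^\nu\to\xi$, we write $x^\nu=\bar x+t^\nu\xi^\nu$ and $s_\nu=|x^\nu-\bar x|$.

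For $r=0$, formula (3.1) below is of the same kind as those of Ioffe [5] and Penot [19]. The main step toward (3.2) is the correction of approximate subgradients to exact ones. It adapts an idea of Brøndsted and Rockafellar [20] to functions whose curvature is unbounded.

**Theorem 3.1** (chain rule). *Let $F$ be $\mathcal C^k$, let $g$ be tame of class $\mathcal C^k$ at $\bar u=F(\bar x)$, and let $f=g\circ F$ be qualified of order $r$ at $\bar x$.*

(a) *If $k\ge r+2$, then $f$ is epi-differentiable at $\bar x$, and $\Delta^2_tf$ epi-converges for every $v$. One has*

$$f''_{\bar x,v}(\xi)=\min\ \liminf_{\nu\to\infty}\frac{g(u^\nu)-g(\bar u)-t^\nu\langle v,\xi^\nu\rangle}{\frac12(t^\nu)^2},\tag{3.1}$$

*the minimum being over all $t^\nu\searrow0$, $\xi^\nu\to\xi$ and $u^\nu=P_{r+2}(x^\nu)+o(s_\nu^{r+2})$. The limit is proper, so that $f$ is twice epi-differentiable, exactly when $v$ is a proximal subgradient.*

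(b) *If $k\ge2r+2$, then $\partial f$ is proto-differentiable at $\bar x$ relative to every $v\in\partial f(\bar x)$. For $\xi\neq0$, the set $(\partial f)'_{\bar x,v}(\xi)$ consists of the vectors $\eta$ for which there exist $t^\nu\searrow0$, nonzero $\xi^\nu\to\xi$, $u^\nu$ and $y^\nu\in\partial g(u^\nu)$ with*

$$\begin{gathered}u^\nu=P_{2r+2}(x^\nu)+o(s_\nu^{2r+2}),\qquad y^\nu=O(s_\nu^{-r}),\\ \nabla P_{2r+2}(x^\nu)^*y^\nu=v+t^\nu\eta+o(t^\nu).\end{gathered}\tag{3.2}$$

*For $\xi=0$ it consists of these vectors together with $T(v\,|\,\hat\partial f(\bar x))$, the latter being empty if $v\notin\hat\partial f(\bar x)$.*

(c) *If $k\ge2r+2$ and $v$ is a proximal subgradient, then*

$$\partial(\tfrac12f''_{\bar x,v})(\xi)\subset(\partial f)'_{\bar x,v}(\xi)\quad\text{for all }\xi,\tag{3.3}$$

*and $f''_{\bar x,v}$ is the lsc hull of the function $\xi\mapsto\inf\{\langle\eta,\xi\rangle\mid\eta\in(\partial f)'_{\bar x,v}(\xi)\}$.*

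**Proof.** Normalize to $\bar x=0$, $\bar u=0$, $g(0)=0$. The estimates that follow hold for every tame $g$. The convergence assertions and part (c) concern $f$ alone, so for those Lemma 2.7 lets us take $g$ convex and definable.

(a) Let $E_t=\operatorname{epi}\Delta^2_tf$. Let $E_t^\varepsilon$ be the set of $(\xi,\alpha)$ for which some $u$ satisfies

$$|u-P_{r+2}(t\xi)|\le\varepsilon|t\xi|^{r+2},\qquad g(u)-t\langle v,\xi\rangle\le\tfrac12t^2\alpha.$$

The choice $u=F(t\xi)$ shows that $E_t\cap R\mathbb B\subset E^\varepsilon_t$ for small $t$.

Conversely, let $(\xi,\alpha)\in E^\varepsilon_t\cap R\mathbb B$. If $\xi=0$, then $u=0$ and $(\xi,\alpha)\in E_t$. Otherwise $|F(t\xi)-u|\le2\varepsilon|t\xi|^{r+2}$ for small $t$, and Lemma 2.6(a) provides a point $x'=t\xi'$ with

$$|\xi'-\xi|\le2\beta R^2\varepsilon t,\qquad\Delta^2_tf(\xi')\le\alpha+4\beta(1+|v|)R^2\varepsilon.\tag{3.4}$$

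Lemma 2.8 now gives epi-convergence. By (3.4), no sequence admitted in (3.1) produces a value below $f''_{0,v}(\xi)$. That value is attained with $u^\nu=F(x^\nu)$ and suitable $\xi^\nu$.

The same argument, with $v=0$ and $t$ in place of $\frac12t^2$, applies to the first-order quotients. Their limit is proper because $f$ is Lipschitz relative to its domain.

If $v$ is proximal, then $f''_{0,v}\ge-c|\cdot|^2$ and $f''_{0,v}(0)=0$. If not, there are $x^\nu\to0$ with $[f(x^\nu)-\langle v,x^\nu\rangle]/|x^\nu|^2\to-\infty$. Then $f''_{0,v}=-\infty$ at any cluster point of $x^\nu/|x^\nu|$.

(b) Write $P=P_{2r+2}$ and $\Gamma=\{(x,w)\mid x\ne0,\ w\in\partial f(x)\}$. Fix any $\rho\ge2\beta(2+|v|)$. For $0<\varepsilon<1$, let $\Gamma^\varepsilon$ be the set of $(x,w)$ with $s=|x|>0$ for which there exist $u$ and $y\in\partial g(u)$ satisfying

$$|u-P(x)|\le\varepsilon^2s^{2r+2},\qquad|y|\le\rho s^{-r},\qquad|w-\nabla P(x)^*y|\le\varepsilon s.\tag{3.5}$$

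We have $F-P=o(s^{2r+2})$ and $\nabla F-\nabla P=o(s^{2r+1})$. Hence Lemma 2.6(b), with $u=F(x)$, shows that $\Gamma\subset\Gamma^\varepsilon$ near $(0,v)$.

We claim that there is $c$, independent of small $\varepsilon$, such that

$$d\big((x,w),\Gamma\big)\le c\,\varepsilon|x|\quad\text{for all }(x,w)\in\Gamma^\varepsilon\text{ sufficiently near }(0,v).\tag{3.6}$$

Take $u,y$ as in (3.5) and put $w_0=\nabla F(x)^*y$. For small $s$,

$$|w_0-w|\le2\varepsilon s,\qquad|F(x)-u|\le2\varepsilon^2s^{2r+2}.$$

Apply (2.3) with $u'=F(x')$, and use the expansion

$$F(x')-u=\nabla F(x)(x'-x)+O(|x'-x|^2)+(F(x)-u).$$

Since $1+|y|\le(1+\rho)s^{-r}$, there is a constant $a$, independent of $\varepsilon$ and $(x,w)$, such that

$$f(x')\ge g(u)+\langle w_0,x'-x\rangle-as^{-r}|x'-x|^2-a\varepsilon^2s^{r+2}\tag{3.7}$$

on the ball $|x'-x|\le s/2$. On this ball consider the lsc function

$$\psi(x')=f(x')-g(u)-\langle w_0,x'-x\rangle+(a+1)s^{-r}|x'-x|^2.$$

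Lemma 2.6(a) supplies $x_1$ with $|x_1-x|+|f(x_1)-g(u)|\le2\beta\varepsilon^2s^{r+2}$. This point lies in the ball. Because $w_0$ is bounded, $\psi(x_1)\le a_1\varepsilon^2s^{r+2}$ for another such constant $a_1$. By (3.7), a minimizer $x^*$ of $\psi$ on the ball therefore satisfies

$$|x^*-x|\le\sqrt{a+a_1}\;\varepsilon s^{r+1}.$$

For small $\varepsilon$ it is an interior point, and so

$$w^*=w_0-2(a+1)s^{-r}(x^*-x)\in\hat\partial f(x^*).$$

Thus $(x^*,w^*)\in\Gamma$, and both $|x^*-x|$ and $|w^*-w|$ are at most a constant times $\varepsilon s$. This proves (3.6).

Lemma 2.8 now applies to the families $[\Gamma-(0,v)]/t$ and $[\Gamma^\varepsilon-(0,v)]/t$, so the former converges. Each point $(\xi,\eta)$ of its limit satisfies (3.2), by Lemma 2.6(b) with $u^\nu=F(x^\nu)$. Conversely, suppose (3.2) holds, and take $\rho$ large enough for the sequence $y^\nu$. For every $\varepsilon$, the pairs $(x^\nu,\nabla P(x^\nu)^*y^\nu)$ eventually lie in $\Gamma^\varepsilon$. By (3.6) they are within $o(t^\nu)$ of $\Gamma$, so $(\xi,\eta)$ belongs to the limit.

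It remains to account for $x=0$. By the definition of limiting subgradients, $\operatorname{gph}\partial f$ lies between $\Gamma\cup(\{0\}\times\hat\partial f(0))$ and the closure of that set. Since $\hat\partial f(0)$ is closed and convex, $[\hat\partial f(0)-v]/t$ converges to $T(v|\hat\partial f(0))$. Set limits are unaffected by closures, and the union of two convergent families converges to the union of their limits. This proves (b).

(c) The subgradient mapping of $\frac12\Delta^2_tf$ is $\Delta_t\partial f$. Subgradients of a proper epi-limit are cluster points of subgradients of the approximating functions at nearby points [3, 8.47]. This gives (3.3).

If $\eta\in\hat\partial(\frac12f''_{0,v})(\xi)$, homogeneity of degree two gives $\langle\eta,\xi\rangle=f''_{0,v}(\xi)$. Every point of $\operatorname{dom}f''_{0,v}$ is a limit of such points $\xi$, with convergence of function values [3, 8.10]. So it suffices to show that

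$$f''_{0,v}(\xi)\le\langle\eta,\xi\rangle\quad\text{whenever }\eta\in(\partial f)'_{0,v}(\xi).$$

This is clear for $\xi=0$. Let $\xi\ne0$ and fix $\varepsilon$. By the proof of (b) and definable selection, there are definable curves $x(t)=t\xi+o(t)$, $w(t)=v+t\eta+o(t)$, $u(t)$ and $y(t)\in\partial g(u(t))$ satisfying (3.5).

If a definable function satisfies $p(t)/t^j\to p_0$ with $j\ge1$, then $\dot p(t)/t^{j-1}\to jp_0$. Indeed, the latter limit exists in $[-\infty,\infty]$, and l'Hôpital's rule identifies it. Consequently $\dot x\to\xi$, and $e=u-P(x)$ satisfies $\dot e=O(\varepsilon^2t^{2r+1})$. Here and below the constants are independent of $\varepsilon$ once $t$ is small.

The definable function $g(u(t))$ is $\mathcal C^1$ for small $t$ and tends to $0$. By convexity its derivative is $\langle y,\dot u\rangle$. Therefore

$$\frac{d}{dt}\big[g(u)-\langle v,x\rangle\big]=\langle\nabla P(x)^*y-v,\dot x\rangle+\langle y,\dot e\rangle=t\langle\eta,\xi\rangle+O(\varepsilon t).$$

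Integrate, and apply Lemma 2.6(a) to $(x(t),u(t))$. This yields $\xi_t\to\xi$ with $\Delta^2_tf(\xi_t)\le\langle\eta,\xi\rangle+O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the inequality follows. $\square$

When $r=0$, Lemma 2.6(b) and (2.3) show that every subgradient is proximal. Theorem 3.1 thus contains the differentiability conclusions of [1, Theorem 3.5]. The next result extends those of [1, Theorem 3.1].

**Corollary 3.2** (addition rule). *Let $f=f_1+\dots+f_m$, where each $f_i$ is tame of class $\mathcal C^k$ at $\bar x$, and suppose that near $\bar x$*

$$|x-\bar x|^r\,d(x,\operatorname{dom}f)\le\kappa\sum_id(x,\operatorname{dom}f_i).$$

*Then* (a), (b) *and* (c) *of Theorem 3.1 hold. In (3.1), $g(u^\nu)-g(\bar u)$ becomes $\sum_if_i(u_i^\nu)-f(\bar x)$ with $u^\nu_i=x^\nu+o(s_\nu^{r+2})$. Condition (3.2) becomes*

$$u_i^\nu=x^\nu+o(s_\nu^{2r+2}),\quad y_i^\nu\in\partial f_i(u^\nu_i),\quad y_i^\nu=O(s_\nu^{-r}),\quad\sum_iy^\nu_i=v+t^\nu\eta+o(t^\nu).$$

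**Proof.** Take $F(x)=(x,\dots,x)$ and $g(u_1,\dots,u_m)=\sum_if_i(u_i)$. The product of the representations of the $f_i$ shows that $g$ is tame of class $\mathcal C^k$, and $\partial g$ is the product of the $\partial f_i$. The displayed bound is (2.1). $\square$

For convex $g$, formula (3.1) has a dual form in which the multipliers grow at a prescribed rate. Let $g^*$ be the conjugate of $g$.

**Corollary 3.3.** *In Theorem 3.1(a), let $g$ be lsc and convex and let $v$ be a proximal subgradient. For all sufficiently large $\rho$ and all unit vectors $\xi$,*

$$f''_{\bar x,v}(\xi)=\liminf_{t\searrow0,\ \xi'\to\xi}\ \max_{|y|\le\rho t^{-r}}\frac{\langle y,P_{r+2}(\bar x+t\xi')\rangle-g^*(y)-f(\bar x)-t\langle v,\xi'\rangle}{\frac12t^2}.$$

**Proof.** Normalize as before, and put $x=t\xi'$ and $p=P_{r+2}(x)$. By Fenchel duality the maximized numerator is

$$\Lambda=\min_u\{g(u)+\rho t^{-r}|u-p|\}-\langle v,x\rangle.$$

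The choice $u=F(x)$ shows that the right side of the asserted formula is at most $f''_{0,v}(\xi)$.

For the converse, let $u$ attain the minimum. Convexity and the local Lipschitz property give $g\ge-\ell|\cdot|$ everywhere for some $\ell$. If $\rho\ge2\ell$, comparison with $u=0$ yields $|u|\le4|p|$. Hence Lemma 2.6(a) applies to $(x,u)$. For $\rho\ge2\beta(1+|v|)+1$, the resulting point $x'$ satisfies

$$\Lambda\ge f(x')-\langle v,x'\rangle+t^{-r}|u-p|-o(t^2).$$

Since $v$ is proximal and $|x'|\le2|x|$, we have $f(x')-\langle v,x'\rangle\ge-O(t^2)$. Along any sequence with $\Lambda/t^2$ bounded above, it follows that $t^{-r}|u-p|=O(t^2)$. Then $x'/t\to\xi$, and so $\liminf2\Lambda/t^2\ge f''_{0,v}(\xi)$. $\square$

We next show that neither threshold in Theorem 3.1 can be lowered, for any $r$. In both examples $\bar x=0$ and $g=\delta_D$ is the indicator of a polyhedral cone, so that $f=\delta_C$ with $C=F^{-1}(D)$. Let $\varphi_j(s)=s^j\sin\log s$ for $s>0$ and $\varphi_j(s)=0$ for $s\le0$. This function is $\mathcal C^{j-1}$, and its derivative of order $j-1$ is Lipschitz.

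**Example 3.4.** *Let $K=\{x\in\mathbb R^2\mid|x_2|\le x_1\}$, $D=K\times\{0\}$ and*

$$F(x)=\big(x,\ x_1^rx_2-\varphi_{r+2}(x_1)\big).$$

*Then $F$ is $\mathcal C^{r+1}$, (2.1) holds, and $v=(0,1)$ is a proximal subgradient, but $\Delta^2_tf$ does not epi-converge.*

Near $0$, the set $C$ is the curve $x_2=\varphi_2(x_1)$, $x_1\ge0$. To check (2.1), let $\delta=d(F(x),D)$. If $\delta\ge|x|/2$, then $d(x,C)\le2\delta$. Otherwise project $x$ onto $K$. This moves it by at most $\delta$, makes $x_1$ comparable to the original $|x|$, and leaves a residual $O(\delta)$. Changing the last coordinate by $O(\delta)/x_1^r$ then reaches $C$.

Near $\xi=(1,0)$, the finite values of $\Delta^2_tf(\xi')$ are $-2(\xi_1')^2\sin\log(t\xi'_1)$. Sequences with $\sin\log t=\pm1$ therefore give the different epi-limits $\mp2$ at $\xi$.

**Example 3.5.** *Let $K=\{x\in\mathbb R^3\mid|x_2|\le x_1,\ 0\le x_3\le x_1\}$, $D=K\times\mathbb R_+$ and*

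$$F(x)=\big(x,\ x_1^rx_3+x_2^2-\varphi_{2r+2}(x_1)\big).$$

*Then $F$ is $\mathcal C^{2r+1}$, (2.1) holds, and $v=(0,0,-1)$ is a proximal subgradient, but $\partial f$ is not proto-differentiable at $0$ relative to $v$.*

On $K\setminus\{0\}$ the last constraint reads $x_3\ge\theta(x_1,x_2)$, where $\theta=(\varphi_{2r+2}(x_1)-x_2^2)/x_1^r\le x_1^{r+2}$. Thus (2.1) follows as before, by projecting onto $K$ and raising $x_3$ to $\theta$ if necessary.

When $\sin\log t=1$ and $t$ is small, the point $x=(t,\frac12t^{r+1},\frac34t^{r+2})$ lies in the interior of $K$ and on the graph of $\theta$. At this point $C$ has the normal $w=(\nabla\theta,-1)=(O(t^{r+1}),-t,-1)$. Hence $(x,w-v)/t$ has a cluster point $(\xi,\eta)$ with $\xi_1=1$, $|\xi_2|\le\frac12$, $\xi_3=0$ and $\eta_2=-1$.

When $\sin\log t=-1$, the set $C$ coincides with $\{x_3\ge0\}$ around all points $t\xi+o(t)$. The normals there have second component zero. So $(\xi,\eta)$ belongs to the outer limit of the graphs but not to the inner limit.

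For $r\ge1$ this function is twice epi-differentiable relative to $v$, by Theorem 3.1(a). The equivalence of the two differentiability properties for prox-regular, subdifferentially continuous functions [3, 13.40] is therefore lost at degenerate points.

Replacing $\varphi_j(s)$ by $s^j$ and by $-s^j$ in the two examples shows that the degrees of the Taylor polynomials in (3.1) and (3.2) cannot be lowered, even for polynomial $F$. Also, (3.3) can be strict. With $s^{2r+2}$ and $r\ge1$ in Example 3.5, $f''_{0,v}$ is the indicator of $K\cap\{\xi_3=0\}$, whose normals at $\xi=(1,0,0)$ have $\eta_2=0$.

We turn to a closed formula. Let $g$ be convex and piecewise linear-quadratic; a fully amenable $g$ is reduced to this case by absorbing its inner mapping into $F$. Put $A=\nabla F(\bar x)$, and let $H_j(\xi)$ be the homogeneous term of degree $j$ in the Taylor expansion of $F(\bar x+\xi)$. The failure of (1.1) is measured by the cone

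$$Y=\{z\in N(\bar u\,|\operatorname{dom}g)\mid A^*z=0\}.$$

Given $r\ge1$ and $v$, call $\xi$ *critical* if $g'_{\bar u}(A\xi)\le\langle v,\xi\rangle$ and $\langle z,H_{r+1}(\xi)\rangle\le0$ for all $z\in Y$. Associate with $\xi$ the sets

$$\begin{aligned}S'&=\{y\in\partial g(\bar u)\mid\langle y,A\xi\rangle=g'_{\bar u}(A\xi)\},\\ L&=\{d\mid\langle y,Ad\rangle\text{ is the same for all }y\in S'\},\\ Z&=\{z\in Y\mid\langle z,H_{r+1}(\xi)\rangle=0\}.\end{aligned}$$

A second multiplier acting on higher derivatives is familiar from the necessary conditions of 2-regularity and $p$-regularity theory [13],[21]. Here it yields the exact epi-derivative. Condition (2.1) is not assumed.

**Theorem 3.6** (closed form). *Let $g$ be convex and piecewise linear-quadratic, let $F$ be $\mathcal C^{r+2}$ with $r\ge1$, and let $v\in\hat\partial f(\bar x)$. Suppose $\langle z,H_j\rangle\equiv0$ for $z\in Y$ and $2\le j\le r$, which is no restriction if $r=1$. If $\xi$ is not critical, the epi-limit of $\Delta^2_tf$ at $\xi$ is $\infty$. If $\xi$ is critical and*

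$$z\in\operatorname{span}Z,\quad\nabla H_{r+1}(\xi)^*z\perp L\quad\Longrightarrow\quad z=0,\tag{3.8}$$

*then the epi-limit exists at $\xi$ and equals*

$$\max_{\substack{y\in\partial g(\bar u),\ z\in Z\\ A^*y+\nabla H_{r+1}(\xi)^*z=v}}\Big\{g''_{\bar u,y}(A\xi)+2\langle y,H_2(\xi)\rangle+2\langle z,H_{r+2}(\xi)\rangle\Big\}.\tag{3.9}$$

Under (1.1) one has $Y=\{0\}$. The conditions involving $Y$ and $Z$ are then void, and (3.9) is (1.2).

**Proof.** Normalize as before, and write $H=H_{r+1}$ and $b=2H_2(\xi)$. Let $S=\partial g(0)$, a nonempty polyhedron, let $\sigma_S$ be its support function, and let $T=\operatorname{dom}\sigma_S$. Near $0$ one has $g=\sigma_S+\frac12\gamma$, where $\gamma$ is continuous on $T$ and positively homogeneous of degree two. Moreover $g''_{0,y}(A\xi)=\gamma(A\xi)$ for $y\in S'$ [3, 10.21, 13.9]. The term $\frac12\gamma$ contributes $\gamma(A\xi)$ to the epi-limit, so we may take $g=\sigma_S$.

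Let $M=T+\operatorname{rge}A$, the polar of $Y$, and let $\Pi_0$ be the orthogonal projection onto $\operatorname{span}Y$. Define

$$V(t,\xi')=2t^{-2}[F(t\xi')-tA\xi'],\qquad W(t,\xi')=t^{-r-1}\Pi_0F(t\xi').$$

By Taylor's formula with integral remainder, $V$ extends continuously to $t=0$, with $V(0,\xi)=b$. Likewise $W$ has a $\mathcal C^1$ extension, with $W(0,\cdot)=\Pi_0H$ and $\partial_tW(0,\cdot)=\Pi_0H_{r+2}$.

For $t>0$ we have $V\in M$ if and only if $W\in M$, and both hold when $f(t\xi')<\infty$. Thus if $\Delta^2_tf(\xi_t)$ is bounded above along a sequence with $\xi_t\to\xi$, then $H(\xi)\in M$. Also $\sigma_S(A\xi)\le\langle v,\xi\rangle$ by lower semicontinuity. This proves the first assertion.

Now let $\xi$ be critical and satisfy (3.8). Then $b\in M$, since $b=2H(\xi)$ if $r=1$ and $\Pi_0b=0$ if $r>1$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}Z$, so that $\Pi W(0,\xi)=0$. By polyhedrality, $\sigma_S=\sigma_{S'}$ near $A\xi$, and whether a vector near $W(0,\xi)$ lies in $M$ depends only on its image under $\Pi$.

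Condition (3.8) says that $\Pi\nabla H(\xi)$ maps $L$ onto $\operatorname{span}Z$. The implicit function theorem therefore gives a continuous mapping $d(t,\xi',e)\in L$, defined near $(0,\xi,0)$ for $e\in\operatorname{span}Z$, such that

$$\Pi W(t,\xi'+d)=e,\qquad|d|\le c\,|\Pi W(t,\xi')-e|.\tag{3.10}$$

*Step 1: feasible points.* Choose $\zeta$ with $A\zeta+b\in\operatorname{dom}\sigma_{S'}$; this is possible because $b\in M$. For $b'\in M$, let $\pi(b')$ be the point nearest to $\zeta$ in the nonempty polyhedron $\{\zeta'\mid A\zeta'+b'\in\operatorname{dom}\sigma_{S'}\}$. Hoffman's error bound for linear inequalities [22] shows that $\pi$ is continuous on $M$. For $|\zeta'-\zeta|\le1$ put

$$X(t,\zeta')=\xi+\tfrac t2\zeta'+d\big(t,\xi+\tfrac t2\zeta',0\big).$$

Then $\Pi W(t,X)=0$, so $V(t,X)\in M$ for small $t>0$. The continuous mappings $\zeta'\mapsto\pi(V(t,X(t,\zeta')))$ converge uniformly to the constant $\zeta$. By Brouwer's theorem they have fixed points $\zeta_t\to\zeta$.

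Put $\xi_t=X(t,\zeta_t)$. Then $\xi_t=\xi+O(t)$, $\Pi W(t,\xi_t)=0$ and $\xi_t-\frac t2\zeta_t\in L$. Since $\sigma_{S'}$ is continuous on its domain, for every $y\in S'$ we obtain

$$f(t\xi_t)/t=\langle y,A\xi_t\rangle+\tfrac t2\big[\sigma_{S'}(A\zeta+b)-\langle y,A\zeta\rangle\big]+o(t).\tag{3.11}$$

*Step 2: multipliers.* Step 1 does not involve $v$, and it applies at every $\xi'$ near $\xi$ with $A\xi'\in T$ and $H(\xi')\in M$. Indeed, at such points $S'$ and $Z$ can only shrink and $L$ can only grow, so (3.8) persists. Since $v\in\hat\partial f(0)$, letting $t\searrow0$ in (3.11) gives

$$\sigma_S(A\xi')\ge\langle v,\xi'\rangle\quad\text{for all }\xi'\text{ near }\xi\text{ with }H(\xi')\in M.\tag{3.12}$$

Thus $\xi$ locally minimizes the polyhedral function $\sigma_S(A\,\cdot)-\langle v,\cdot\rangle$ subject to $H(\xi')\in M$, with value zero. Normals at $\xi$ to the domain of this function are orthogonal to $L$, and $N(H(\xi)|M)=Z$. Hence (3.8) implies the qualification (1.1) for this problem. The first-order chain rule [1, (2.6)] yields $y\in S'$ and $z\in Z$ with

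$$A^*y+\nabla H(\xi)^*z=v.$$

Euler's identity gives $\langle\nabla H(\xi)^*z,\xi\rangle=0$ for all $z\in Z$. So every pair admitted in (3.9) has $y\in S'$, and by (3.8) all such pairs have the same $z$. For this $z$ put

$$w=v-\nabla H(\xi)^*z,\qquad\omega=\langle z,H_{r+2}(\xi)\rangle.$$

By linear programming duality, both problems being feasible,

$$\mu:=\max\{\langle y,b\rangle\mid y\in S',\ A^*y=w\}=\min_\zeta\{\sigma_{S'}(A\zeta+b)-\langle w,\zeta\rangle\}.$$

We must show that the epi-limit at $\xi$ is $\mu+2\omega$.

*Step 3: upper estimate.* Use a minimizing $\zeta$ in Step 1. Expanding $\langle z,W(t,\xi_t)\rangle=0$ at $(0,\xi)$, and using $\langle w-v,\xi\rangle=0$, gives $\langle w-v,\xi_t\rangle=t\omega+o(t)$. With (3.11), this shows that $\Delta^2_tf(\xi_t)\to\mu+2\omega$.

*Step 4: lower estimate.* Consider any sequence $t\searrow0$, $\xi_t\to\xi$ along which $\Delta^2_tf(\xi_t)$ is bounded above. Put $a_t=f(t\xi_t)/t-\langle w,\xi_t\rangle$. Using a maximizing $y$, we have

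$$\begin{gathered}\tfrac t2\Delta^2_tf(\xi_t)=a_t+\langle w-v,\xi_t\rangle,\\ a_t\ge\tfrac t2\langle y,V(t,\xi_t)\rangle=\tfrac t2\mu+o(t).\end{gathered}\tag{3.13}$$

In particular $a_t\to0$.

Consider the polyhedral cone $C_0=\{\xi'\mid\sigma_S(A\xi')\le\langle w,\xi'\rangle\}$. Since $\sigma_S(A\xi_t+O(t))=\langle w,\xi_t\rangle+a_t$, Hoffman's bound gives a point of $C_0$ within $O(t+|a_t|)$ of $\xi_t$. Near $\xi$, the cone $C_0$ is invariant under small translations in $L$. Correcting that point by (3.10), we obtain $\tilde\xi_t\in C_0$ with

$$|\tilde\xi_t-\xi_t|=O(t+|a_t|),\qquad\Pi W(0,\tilde\xi_t)=\Pi W(t,\xi_t).$$

Because $W(t,\xi_t)\in M$, it follows that $H(\tilde\xi_t)\in M$. Then (3.12) gives $\langle w-v,\tilde\xi_t\rangle\ge0$. Since $W$ is $\mathcal C^1$,

$$0=\langle z,W(t,\xi_t)-W(0,\tilde\xi_t)\rangle=\langle v-w,\xi_t-\tilde\xi_t\rangle+t\omega+o(t+|a_t|).$$

Therefore $\langle w-v,\xi_t\rangle\ge t\omega-o(t+|a_t|)$. The function $a\mapsto a-\varepsilon|a|$ is increasing for $0<\varepsilon<1$, so (3.13) yields $\liminf\Delta^2_tf(\xi_t)\ge\mu+2\omega$. $\square$

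**Example 3.7.** *Let $f$ be the indicator of*

$$C=\{x\in\mathbb R^3\mid0\le x_3\le x_1x_2-x_1^3,\ x_1+x_2\ge0\},$$

*and let $\bar x=0$, $v=(0,-1,0)$ and $\xi=(1,0,0)$. Then $f''_{0,v}(\xi)=2$, although these constraints admit no Lagrange multiplier for $v$.*

Take $F(x)=(-x_3,\ x_3-x_1x_2+x_1^3,\ -x_1-x_2)$ and $g=\delta_{\mathbb R^3_-}$. Since $x_2\ge0$ on $C$, the vector $v$ is a proximal subgradient, but it is not in the range of $A^*$. With $r=1$ we have $Z=Y=\mathbb R_+(1,1,0)$ and $L=\{d\mid d_3=0\}$, and (3.8) holds. The constraint in (3.9) forces $z=(1,1,0)$, and the value is $2\langle z,H_3(\xi)\rangle=2$.

**Remark.** Condition (2.1) implies a Hölder error bound with exponent $1/(r+1)$. Such a bound cannot replace it in Theorem 3.1(b), even for $\mathcal C^\infty$ data. Take $g=\delta_{\mathbb R_+}$ and $F(x)=x_2^2-\varphi(x_1)$, where $\varphi(s)=e^{-1/s}\sin\log s$ for $s>0$ and $\varphi(s)=0$ otherwise. The Hölder bound holds with exponent $\frac12$. When $\sin\log t=1$, the feasible set has a normal $(o(t),-1)$ at $(t,\sqrt{\varphi(t)})$. When $\sin\log t=-1$, all points $(t,0)+o(t)$ are interior. Hence $\partial f$ is not proto-differentiable at $0$ relative to $(0,-1)$.
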